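# Optimal Scanning and Prediction without Maximum-Entropy Innovations

Claude

*Autonomous unpublished manuscript*

## Abstract

Merhav and Weissman proved that an autoregressively generated random field is optimally scanned and predicted ("scandicted") by the scheme that generated it, provided that its innovations have a maximum-entropy law for the loss function. They asked what happens for other laws. We give a sharp criterion for fields with weak, bounded, additive couplings under a convex loss. If the derivative of the loss is more strongly correlated with the score of the innovations than with each coupling function, the generating scheme is exactly optimal, against all data-dependent scans and on arrays of every size. For a nearest-neighbor field on $\mathbb Z^d$, the opposite strict inequality for one coupling makes it suboptimal. Without any weak-coupling assumption, we characterize the losses for which the raster scan is optimal for all stationary Gaussian fields, and we improve the entropy lower bound for log-concave fields. Finally, we find all the values that the scandictability can take when only the innovation law is prescribed.

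## 1 Introduction

A predictive image coder must decide both how to predict a pixel and which pixel to treat next. Merhav and Weissman [1] called a scheme that does both a *scandictor*, and called the least achievable expected loss per site the *scandictability* $U$. Their main theorem concerns a field generated by adding independent innovations, distributed as $W$, to the predictions of some scandictor. For a difference loss $\rho$ it gives, asymptotically,

$$\gamma_\rho^{-1}(H(W))\le U\le E\rho(W),\tag{1}$$

where $\gamma_\rho(u)$ is the largest differential entropy compatible with mean loss $u$ [1, Theorem 9]. The two bounds meet exactly when the density of $W$ is proportional to $e^{-s\rho}$ for some $s>0$. The generating scandictor is then optimal [1, Corollary 10]. This also yields the scandictability of stationary Gaussian fields under squared error [1, Theorem 16].

The first open problem in [1] is to assess (1) for other innovation laws. Two cases are singled out there: Gaussian innovations with absolute error, and Laplacian innovations with squared error. Cohen, Merhav and Weissman [2, 3] later developed universal and noisy scandiction and bounded the excess loss of a suboptimal scan. For time series scanned in a fixed direction, Kanter [4] bounded the advantage of nonlinear over linear prediction, and Rosenblatt [5] studied when such an advantage exists. To our knowledge, the problem posed in [1] has remained open. To settle a case in favor of the generating scheme, one needs a converse that is stronger than the entropy bound and still holds for every data-dependent scan.

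Section 3 supplies such a converse. Say that a scan *reverses* an edge of the autoregression if it visits the child before the parent. When the couplings have size $\varepsilon$, we show that each reversed edge has an explicit price of order $\varepsilon^2$, which may have either sign. The error in this expansion is proportional to the expected number of reversed edges, however large the array. Positive prices therefore give exact optimality at a fixed $\varepsilon>0$. Both signs occur in each of the two cases singled out in [1].

Sections 4 and 5 allow couplings of any strength. Section 4 extends the Gaussian theorem of [1] to an exactly characterized class of losses, and treats log-concave fields. Section 5 shows that the lower bound in (1) is attained by a suitable generating predictor, even when $W$ is not maximum-entropy. Thus any improvement of that bound has to use the structure of the field. Notation is fixed in Section 2, some remaining questions appear in Section 6, and two technical proofs are deferred to the Appendix.

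## 2 Notation, Definitions, and the Entropy Bound

Let $B$ be a finite set of sites and $X(B)=\{X_j\}_{j\in B}$ a real-valued random field. At step $t$, a scandictor $(\Psi,F)$ chooses an unvisited site $\Psi_t$ and a prediction $F_t$. Both are measurable functions of the values observed so far. Following [1], put

$$U(\rho,X(B))=\inf_{(\Psi,F)}\frac1{|B|}E\sum_{t=1}^{|B|}\rho(X_{\Psi_t}-F_t).$$

For a stationary field on $\mathbb Z^d$, $U(\rho,X)$ is the limit of this quantity over the cubes $V_n=\{0,\dots,n-1\}^d$. The limit exists by [1, Theorem 1].

Let $\mathcal F_t$ be the history before the $t$-th observation, and $\mathcal G_j$ the history just before site $j$ is observed. At that moment $j$ still counts as unvisited. When $X(B)$ has a density, $\nu_j$ denotes the conditional density of $X_j$ given $\mathcal G_j$.

The event $\{\Psi_1=i_1,\dots,\Psi_t=i_t\}$ is determined by $X_{i_1},\dots,X_{i_{t-1}}$. Hence conditioning on a history is the same as conditioning on the values at the sites it has visited. In particular, as in [2, 3], the chain rule holds along every scan:

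$$\text{the joint density, evaluated at }X(B),\text{ equals }\prod_{j\in B}\nu_j(X_j).\tag{2}$$

A field is *generated* by $(\Psi,F)$ if $X_{\Psi_t}=F_t+W_t$, where the $W_t$ are independent copies of $W$. Its entropy is then $|B|H(W)$. For the losses of [1],

$$\gamma_\rho(u)=\inf_{s>0}\Big[su+\log\int e^{-s\rho(z)}dz\Big].$$

If $q_s$ is the density proportional to $e^{-s\rho}$, every scandictor defines a density $\prod_tq_s(x_{\Psi_t}-F_t)$ on $\mathbb R^B$. Nonnegativity of relative entropy therefore gives (1) for each finite $B$, with no smoothness restriction on the competing scandictors.

## 3 The Case of Weak Coupling

### A The Price of a Reversed Edge

Fix an integer $\Delta\ge1$. Let $B$ carry an acyclic directed graph in which every site has at most $\Delta$ parents and at most $\Delta$ children. Consider the field

$$X_j=M_j+W_j,\qquad M_j=\varepsilon\Big(b_j+\sum_{i\to j}f_{ij}(X_i)\Big).\tag{3}$$

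Here $|b_j|\le\Delta$, the $f_{ij}$ are measurable with $|f_{ij}|\le1$, and the $W_j$ are i.i.d. with density $p$. The generating scandictor visits parents before children and predicts $M_j$. We make two assumptions throughout this section.

**Assumption A.** The density is $p=e^{-\ell}$, with $\ell:\mathbb R\to\mathbb R$ locally Lipschitz. If $\Gamma(x)$ is one plus the Lipschitz constant of $\ell$ on $[x-1,x+1]$, then $Ee^{2\theta\Gamma(W)}<\infty$ for some $\theta>0$.

**Assumption B.** The loss $\rho$ is nonnegative, convex and nonconstant. Moreover $E\rho(W+a)^4<\infty$ for all $a$, and $E\rho'(W)=0$.

The last condition says that $M_j$ is the best prediction along the generating scan. The assumptions cover centered Gaussian, Laplacian and logistic innovations with any loss $|z|^q$, $q\ge1$.

Let $\psi=\ell'$ be the score, set to zero where the derivative does not exist. Norms and inner products are taken with respect to $p$, or products of $p$, and $\|\cdot\|$ is the $L^2$ norm. Write $\bar f=f-Ef(W)$, and define

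$$J=\|\psi\|^2,\qquad \kappa=\langle\rho',\psi\rangle,\qquad c(f)=\frac\kappa2\|\bar f\|^2-\frac J{2\kappa}\langle f,\rho'\rangle^2 .$$

Lemma 4 below shows that $\kappa>0$. Thus, when $f(W)$ is nondegenerate,

$$c(f)>0\iff\big|\operatorname{corr}(\rho'(W),f(W))\big|<\operatorname{corr}(\rho'(W),\psi(W)).\tag{4}$$

For a scan $\Psi$ and an edge $e=(i\to j)$, let $\pi_e$ be the probability that $j$ is visited before $i$. Let

$$L(\Psi)=\sum_jE\inf_a\int\rho(x-a)\nu_j(x)\,dx$$

be the least expected cumulative loss attainable with that scan. Our main result is the following.

**Theorem 1** *There are $\varepsilon_0>0$ and a function $\eta$, with $\eta(\varepsilon)\to0$ as $\varepsilon\to0$, that depend only on $p,\rho,\Delta$ and have the following property. For every field (3) with $0<\varepsilon\le\varepsilon_0$, and every scan $\Psi$, possibly data-dependent,*

$$\Big|L(\Psi)-|B|E\rho(W)-\varepsilon^2\sum_e\pi_e\,c(f_e)\Big|\le\varepsilon^2\eta(\varepsilon)\sum_e\pi_e.\tag{5}$$

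The two terms of $c(f)$ have a simple meaning. A child that is visited too early is predicted without knowledge of the term $\varepsilon f$, which costs about $\varepsilon^2\kappa\|\bar f\|^2/2$. Its value then carries information about the parent, which recovers about $\varepsilon^2J\langle f,\rho'\rangle^2/(2\kappa)$. Before giving the proof we draw the consequences.

**Corollary 2** *If $0<\varepsilon\le\varepsilon_0$ and $c(f_e)>\eta(\varepsilon)$ for all $e$, then*

$$U(\rho,X(B))=E\rho(W),$$

*and a scan is optimal if and only if it almost surely reverses no edge. For arbitrary couplings, uniformly in the field,*

$$U(\rho,X(B))=E\rho(W)+\frac{\varepsilon^2}{|B|}\min_{\text{orderings of }B}\ \sum_{e\text{ reversed}}c(f_e)+o(\varepsilon^2).$$

*Proof:* The first claim is immediate from (5). For the second, note that each realization of a scan is an ordering of $B$, and that $\sum_e\pi_e\le\Delta|B|$. □

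Next let $e_1,\dots,e_d$ be the unit vectors of $\mathbb Z^d$, let $|f_k|\le1$, and consider a stationary field satisfying

$$X_t=W_t+\varepsilon\sum_{k=1}^df_k(X_{t-e_k}).\tag{6}$$

We require $X_t$ to be a function of $\{W_{t-s}:s\in\mathbb Z_+^d\}$. For Lipschitz $f_k$ and small $\varepsilon$, such a field exists by the contraction principle.

**Corollary 3** *For the field (6),*

$$U(\rho,X)=E\rho(W)+\varepsilon^2\sum_{k=1}^d\min\{c(f_k),0\}+o(\varepsilon^2).$$

*For all sufficiently small $\varepsilon>0$:*

*(a) if $c(f_k)>0$ for every $k$, then $U(\rho,X)=E\rho(W)$ exactly;*

*(b) if $c(f_k)<0$ for some $k$, then $U(\rho,X)<E\rho(W)$.*

*Proof:* The values on the layer $\{-1,\dots,n-1\}^d\setminus V_n$ are independent of $W(V_n)$. Given these values, $X(V_n)$ has the form (3) with $\Delta=d$. Revealing the layer can only help a scandictor, so Corollary 2 gives the lower bounds.

For the upper bounds, visit the layer first and predict zero, at total cost $O(n^{d-1})$. Then apply Theorem 1 to the raster scan of $V_n$ that runs backwards along exactly those axes for which $c(f_k)<0$. □

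We give three examples.

**Maximum-entropy innovations:** The right side of (4) equals one if and only if $\psi$ is a positive multiple of $\rho'$, that is, $p\propto e^{-s\rho}$. In that case $c(f)\ge0$ for every $f$, in agreement with [1, Corollary 10]. In every other case, a bounded smooth approximation of $\rho'$ has a negative price, while every nondegenerate $f$ uncorrelated with $\rho'$ has a positive one.

**Laplacian innovations and squared error:** For $p(x)=e^{-|x|}/2$, the bounds (1) are $2e/\pi\le U\le2$. Criterion (4) reads $\operatorname{corr}(W,f(W))^2<1/2$. For $f(x)=\sin ax$, this squared correlation is $(1+4a^2)/(1+a^2)^4$. Thus, for small $\varepsilon$, the couplings $f_k(x)=\sin x$ give $U=2$ exactly, whereas $f_k(x)=\sin(x/2)$ give $U<2$.

**Gaussian innovations and absolute error:** Criterion (4) reads $\operatorname{corr}(\operatorname{sign}W,f(W))^2<2/\pi$. It holds for every nondegenerate even $f$, and fails for $f$ close to the sign function. Linear functions lie exactly on the boundary. They are treated, at every coupling strength, in Section 4.

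### B Three Lemmas

From now on, constants $C$ and all $o(\cdot)$ terms depend only on $p,\rho,\Delta$, and $\varepsilon$ is small in terms of these. The first lemma contains one-site estimates of the kind familiar from local asymptotic statistics [6]. It is proved in Appendix A.

**Lemma 4** *(a) We have $E\psi(W)=0$ and $\kappa>0$. For $\phi\in\{\ell,\rho\}$, as $a\to0$,*

$$\|\phi(\cdot-a)-\phi+a\phi'\|_4=o(a),\qquad E[\phi(W-a)-\phi(W)]=\tfrac12\langle\phi',\psi\rangle a^2+o(a^2).$$

*(b) Let $\nu=(1+h)p$ be a density, let $|m|\le1$, and suppose that $s=\|h\|_4+|m|<\infty$. Put*

$$D=D(\nu\,\|\,p(\cdot-m)),\qquad G=\int\rho(x-m)\nu(x)dx-\inf_a\int\rho(x-a)\nu(x)dx.$$

*For each $\zeta>0$ there is a constant $C_\zeta$ such that*

$$D\ge\tfrac12\|h-m\psi\|^2-\zeta s^2-C_\zeta s^3,\qquad\Big|G-\frac{\langle h-m\psi,\rho'\rangle^2}{2\kappa}\Big|\le\zeta s^2+C_\zeta s^3.$$

*(c) There is $s_0>0$ such that $G\le CD$ when $s\le s_0$, and $G\le Cs^3$ when $s>s_0$.*

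The second lemma describes a few sites given all the others. For $\Lambda\subseteq B$, let $\partial\Lambda$ be the set of children of sites of $\Lambda$ that lie outside $\Lambda$. Put

$$\xi(x)=e^{\theta\Gamma(x)},\qquad\Theta_\Lambda=1+\sum_{k\in\partial\Lambda}\xi(X_k),\qquad\omega(x)=\frac1\varepsilon\sup_{|a|\le2\Delta\varepsilon}|\ell(x-a)-\ell(x)+a\psi(x)|.$$

Then $\|\xi\|<\infty$. Also $\omega\le4\Delta\Gamma$ and $\omega\to0$ almost everywhere, so $\|\omega\|_4=o(1)$.

**Lemma 5** *Let $1\le|\Lambda|\le\Delta+1$. Fix the coordinates outside $\Lambda$ at the values $X(B\setminus\Lambda)$, and regard*

$$S=\sum_{k\in\Lambda\cup\partial\Lambda}\psi(x_k)M_k(x)$$

*as a function of $x(\Lambda)$. Let $S_\Lambda=S-\int S\,dp^\Lambda$. The conditional density of $X(\Lambda)$, relative to the product law $p^\Lambda$, is $1+S_\Lambda+\varepsilon R_\Lambda$, where*

$$\|S_\Lambda\|_4+\varepsilon\|R_\Lambda\|_4\le C\varepsilon\Theta_\Lambda^{1/4},\qquad\|R_\Lambda\|_4\le2\sum_{k\in\partial\Lambda}\omega(X_k)+o(1)\Theta_\Lambda^{1/4}.$$

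The proof is in Appendix B.

A data-dependent scan might try to concentrate its reversals where these error bounds are large. The third lemma shows that it cannot. Fix a scan and write $N=\sum_e\pi_e$. Let $A_j$ be the set of parents of $j$ that are unvisited when $j$ is reached, and let $\Lambda_j=A_j\cup\{j\}$.

Call $j$ *early* if $A_j\ne\emptyset$, and *marked* if it is an endpoint of a reversed edge. Both properties are determined by $\mathcal G_j$. The expected number of marked sites is at most $2N$. We write $\sum^*$ for a sum over the marked sites.

**Lemma 6** *There are random variables $Y_i\ge0$, with $E\sum_iY_i\le CN$, such that at every step $t$, for every unvisited site $i$ and every $u\in L^2(p)$,*

$$E[\Theta_{\{i\}}\mid\mathcal F_t]\le C+Y_i,\qquad\big|E[u(X_i)\mid\mathcal F_t]-Eu(W)\big|\le C\varepsilon\|u\|(1+Y_i)^{1/4}.\tag{7}$$

*Moreover, for each of the choices $\Lambda=\{j\}$ and $\Lambda=\Lambda_j$,*

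$$E{\sum_j}^*\Theta_\Lambda\le CN,\qquad E{\sum_j}^*\|R_\Lambda\|_4^2=o(1)N.\tag{8}$$

The $Y_i$ need not be $\mathcal F_t$-measurable. Since $\mathcal G_j$ coincides with $\mathcal F_t$ on the event $\{\Psi_t=j\}$, the bounds (7) also apply to $\mathcal G_j$.

*Proof:* Lemma 5 and the Cauchy–Schwarz inequality give

$$\big|E[u(X_i)\mid X(B\setminus\{i\})]-Eu(W)\big|\le C\varepsilon\|u\|\Theta_{\{i\}}^{1/4}.\tag{9}$$

Take $u=\xi$ and $\alpha=1/(4\Delta)$. For small $\varepsilon$ we obtain

$$E[\xi(X_i)\mid X(B\setminus\{i\})]\le C+\alpha\Theta_{\{i\}}.\tag{10}$$

For unvisited $i$, let $z_i=E[\Theta_{\{i\}}\mid\mathcal F_t]$. By (10),

$$z_i\le C+\sum_{i\to k,\ k\text{ visited}}\xi(X_k)+\alpha\sum_{i\to k,\ k\text{ unvisited}}z_k.$$

A visited child of an unvisited site is early. Iterating along the acyclic graph therefore gives $z_i\le C+Y_i$, with a larger $C$, where

$$Y_i=\sum_{r\ge1}\alpha^{r-1}\sum_{k\text{ early}}\#\{\text{directed paths of length }r\text{ from }i\text{ to }k\}\,\xi(X_k).$$

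Let $\Xi=\sum_{k\text{ early}}\xi(X_k)$. Its mean is finite, because each $X_k$ has density at most $pe^{2\Delta\varepsilon\Gamma}$. At most $\Delta^r$ paths of length $r$ end at a given site, so $\sum_iY_i\le\frac43\Delta\Xi$. Conditioning the $k$-th term of $\Xi$ on $\mathcal G_k$ and using (10), we get

$$E\Xi\le CN+\alpha E\sum_kY_k\le CN+\tfrac13E\Xi.$$

Hence $E\sum_iY_i\le CN$. The second bound in (7) follows from (9) and Jensen's inequality.

We next claim that, for every $u\ge0$,

$$E{\sum_j}^*\sum_{k\in\partial\Lambda_j}u(X_k)\le C\|u\|N.\tag{11}$$

Each $j$ is paired with a bounded number of sites $k$, and each $k$ with a bounded number of sites $j$. If $k$ is unvisited when $j$ is reached, condition on $\mathcal G_j$. By (7), the term is then at most $C\|u\|(1+Y_k)$.

If $k$ has already been visited, it is early, since it has a parent in $\Lambda_j$. These terms contribute at most $CE\sum_{k\text{ early}}u(X_k)$, which is bounded in the same way by conditioning on $\mathcal G_k$. This proves (11).

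Finally, $\partial\{j\}\subseteq\partial\Lambda_j$ by acyclicity. Applying (11) with $u=\xi$ and with $u=\omega^2$, and using Lemma 5, gives (8). □

### C Proof of Theorem 1

Let $\hat M_j$ be obtained from $M_j$ by replacing $f_{ij}(X_i)$ with $Ef_{ij}(W)$ for each $i\in A_j$. It is $\mathcal G_j$-measurable, and

$$|\hat M_j|\le2\Delta\varepsilon,\qquad\delta_j:=M_j-\hat M_j=\varepsilon\sum_{i\in A_j}\bar f_{ij}(X_i).$$

Write $\nu_j=(1+h_j)p$. Let $D_j,G_j,s_j$ be the quantities of Lemma 4 for $\nu=\nu_j$ and $m=\hat M_j$. Then

$$L(\Psi)-|B|E\rho(W)=E\sum_j\big[\rho(X_j-\hat M_j)-\rho(W_j)\big]-E\sum_jG_j.\tag{12}$$

Set

$$P=\sum_e\pi_e\|\bar f_e\|^2,\qquad Q=\sum_e\pi_e\langle f_e,\rho'\rangle^2.$$

We first evaluate the first sum in (12), and then the gains $G_j$ at the marked sites. The unmarked sites may be arbitrarily more numerous, so a local estimate is not enough for them. They will be controlled by an exact information identity, akin to the conservation law for directed information [7].

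*Step 1: the cost of the early visits.* We show that, for $\phi\in\{\ell,\rho\}$,

$$E\sum_j\big[\phi(X_j-\hat M_j)-\phi(W_j)\big]=\tfrac12\langle\phi',\psi\rangle\varepsilon^2P+o(\varepsilon^2)N.\tag{13}$$

Only early sites contribute. Fix $j$ and a nonempty set $A$ of its parents, and let $\Lambda=A\cup\{j\}$. The event $\{A_j=A\}$, and the value of $\hat M_j$ on it, are determined by $X(B\setminus\Lambda)$. Condition on these variables and put

$$Z=\phi(x_j-\hat M_j)-\phi(x_j-\hat M_j-\delta_j),\qquad v=\varepsilon^2\sum_{i\in A}\|\bar f_{ij}\|^2.$$

Under $p^\Lambda$, the variable $\delta_j$ is independent of $x_j$, and has mean zero and variance $v$. Lemma 4(a) therefore gives

$$\int Z\,dp^\Lambda=-\tfrac12\langle\phi',\psi\rangle v+o(\varepsilon^2),\qquad\|Z-\phi'(x_j)\delta_j\|=o(\varepsilon).$$

Both factors of $\phi'(x_j)\bar f_{ij}(x_i)$ are centered. This product is thus orthogonal to every function that fails to depend on one of $x_i,x_j$. When $S$ is expanded over the edges, the only term involving both coordinates is $\varepsilon\psi(x_j)f_{ij}(x_i)$. Consequently

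$$\langle\phi'(x_j)\delta_j,S_\Lambda\rangle=\langle\phi',\psi\rangle v.$$

By Lemma 5, the conditional expectation of $Z$ is $\frac12\langle\phi',\psi\rangle v$, up to an error of at most

$$o(\varepsilon^2)\Theta_\Lambda^{1/4}+C\varepsilon^2\|R_\Lambda\|.$$

Summing over $j$ and $A$, and using (8) and the Cauchy–Schwarz inequality, proves (13).

*Step 2: the conditional laws at the marked sites.* For $\Lambda=\{j\}$ we have

$$S_{\{j\}}=M_j\psi+\varepsilon\sum_{j\to k}\psi(X_k)\bar f_{jk},\qquad h_j=E[S_{\{j\}}+\varepsilon R_{\{j\}}\mid\mathcal G_j],$$

as functions of $x_j$. Lemma 5 and (7) give, at every site,

$$s_j\le C\varepsilon(1+Y_j)^{1/4}.\tag{14}$$

Let $I_{jk}$ be the indicator that the edge $j\to k$ is reversed, and put

$$g_j=\sum_{j\to k}I_{jk}\,\psi(X_k)\bar f_{jk}.$$

By (7), an unvisited parent $i$ satisfies $|E[\bar f_{ij}(X_i)\mid\mathcal G_j]|\le C\varepsilon(1+Y_i)^{1/4}$. Likewise, an unvisited child $k$ satisfies $|E[\psi(X_k)\mid\mathcal G_j]|\le C\varepsilon(1+Y_k)^{1/4}$. Each of these terms enters $h_j$ with a further factor $\varepsilon$. Together with (8), this yields

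$$E{\sum_j}^*\|h_j-\hat M_j\psi-\varepsilon g_j\|^2=o(\varepsilon^2)N.\tag{15}$$

We now compute the second moments of $g_j$. Since $I_{jk}$ is $\mathcal G_k$-measurable, (7) with $u=\psi^2$ gives

$$\big|E[I_{jk}\psi(X_k)^2]-J\pi_{jk}\big|\le C\varepsilon E[I_{jk}+Y_k].$$

Next let $k,k'$ be distinct children of $j$. Consider the event that $k$ precedes $k'$ and $k'$ precedes $j$. This event, and the value of $X_k$ on it, are determined by $\mathcal G_{k'}$. By (7) with $u=\psi$, the expectation of $\psi(X_k)\psi(X_{k'})$ over this event has absolute value at most

$$C\varepsilon E\big[I_{jk}|\psi(X_k)|(1+Y_{k'})^{1/4}\big]\le C\varepsilon E\big[I_{jk}(1+\psi(X_k)^2)+Y_{k'}\big].$$

The same holds with $k$ and $k'$ exchanged. All these errors sum to $O(\varepsilon)N$, so

$$E\sum_j\|g_j\|^2=JP+O(\varepsilon)N,\qquad E\sum_j\langle g_j,\rho'\rangle^2=JQ+O(\varepsilon)N.\tag{16}$$

Apply Lemma 4(b) at the marked sites. By (14), the expected sum of the errors is at most $C(\zeta+C_\zeta\varepsilon)\varepsilon^2N$, where $\zeta$ is arbitrary. The function $g_j$ vanishes at unmarked sites, and $P,Q\le CN$. Hence (15), (16) and the Cauchy–Schwarz inequality give

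$$E{\sum_j}^*D_j\ge\tfrac12J\varepsilon^2P-o(\varepsilon^2)N,\qquad E{\sum_j}^*G_j=\frac J{2\kappa}\varepsilon^2Q+o(\varepsilon^2)N.\tag{17}$$

*Step 3: the unmarked sites.* By (2), $\prod_j\nu_j(X_j)=\prod_jp(W_j)$. Divide by $\prod_jp(X_j-\hat M_j)$, take logarithms, and take expectations. This gives the exact identity

$$E\sum_jD_j=E\sum_j\big[\ell(X_j-\hat M_j)-\ell(W_j)\big].$$

By (13), the right side is $\frac12J\varepsilon^2P+o(\varepsilon^2)N$. By (17), the marked sites already account for this amount. As every $D_j$ is nonnegative,

$$E\sum_{j\text{ unmarked}}D_j=o(\varepsilon^2)N.$$

If $s_j\le s_0$, Lemma 4(c) gives $G_j\le CD_j$. If $s_j>s_0$, then (14) forces $Y_j\ge1$ for small $\varepsilon$, and so $G_j\le Cs_j^3\le C\varepsilon^3Y_j$. Since $E\sum_jY_j\le CN$, we conclude that

$$E\sum_{j\text{ unmarked}}G_j=o(\varepsilon^2)N.\tag{18}$$

Substituting (13), (17) and (18) into (12), we obtain

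$$L(\Psi)-|B|E\rho(W)=\varepsilon^2\Big(\frac\kappa2P-\frac J{2\kappa}Q\Big)+o(\varepsilon^2)N,$$

which is (5). □

## 4 Scandictability of Gaussian and Log-Concave Fields

The entropy bound allows the conditional densities $\nu_j$ to be arbitrary. For the fields of this section they remain in a restricted class along every scan, and this gives better bounds at any coupling strength.

For a stationary Gaussian field $X$ on $\mathbb Z^d$, let $\sigma_X^2$ be the conditional variance of $X_0$ given its lexicographic past. By the theorem of Helson and Lowdenslager [8],

$$\sigma_X^2=\exp\Big\{(2\pi)^{-d}\int_{[0,2\pi)^d}\log f_X(\lambda)\,d\lambda\Big\},$$

where $f_X$ is the density of the absolutely continuous part of the spectral measure.

**Theorem 7** *Let $\rho\ge0$ be continuous and of at most exponential growth, with $\rho(0)=0$. Put $g(\sigma)=\inf_aE\rho(\sigma Z-a)$, where $Z$ is standard Gaussian. The raster scan attains the asymptotic loss $g(\sigma_X)$. The identity*

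$$U(\rho,X)=g(\sigma_X)$$

*holds for every stationary Gaussian field on $\mathbb Z^d$ if and only if $u\mapsto g(e^u)$ is convex.*

The condition holds for convex $\rho$, since $g$ is then convex and nondecreasing. By scaling, it also holds for $|z|^q$ with any $q>0$. The case $q=2$ is [1, Theorem 16]. For absolute error we get $U=\sqrt{2/\pi}\,\sigma_X$, whereas the entropy bound is $\sqrt{\pi/(2e)}\,\sigma_X$.

*Proof:* Adding independent noise cannot lower the least expected loss, so $g$ is nondecreasing. It is also an infimum of continuous functions, and is therefore right-continuous. Along the raster scan, the conditional standard deviation at a site tends to $\sigma_X$ from above as the distance to the boundary grows. It never exceeds the standard deviation of $X_0$. This proves the first assertion.

Suppose that $g(e^u)$ is convex. We may assume that $\sigma_X>0$, since $g(0)=0$. Along any scan of $B$, each $\nu_j$ is Gaussian. Its standard deviation $\sigma_j$ depends only on the set of sites visited before $j$.

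For every ordering of $B$, the product $\prod_j\sigma_j^2$ is the determinant of the covariance matrix. The lexicographic ordering shows that this determinant is at least $\sigma_X^{2|B|}$. By Jensen's inequality, in every realization,

$$\frac1{|B|}\sum_jg(\sigma_j)\ge g\Big(\prod_j\sigma_j^{1/|B|}\Big)\ge g(\sigma_X).$$

For the converse, take independent rows, each a stationary first-order Gaussian autoregression with coefficient $a\in(0,1)$ and innovation variance $e^{2u}$. Then $\sigma_X=e^u$. In each row use the scan, considered in [1], that visits the even sites before the odd ones. Away from the ends, the conditional variances are $e^{2u}(1+a^2)$ and $e^{2u}/(1+a^2)$, respectively. Optimality of the raster scan thus implies

$$2g(e^u)\le g(e^{u+v})+g(e^{u-v})\qquad\text{for all }u\text{ and all }0<v<\tfrac12\log2.$$

A locally bounded function that is midpoint convex on all short intervals is convex. □

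**Theorem 8** *Let $\rho(z)=r(|z|)$, where $r\ge0$ is continuous, nondecreasing and concave, and $u\mapsto r(e^u)$ is convex. Let $Z$ have the Laplacian density $e^{-|z|}/2$. If $X(B)$ has a log-concave density, then*

$$U(\rho,X(B))\ge E\rho(\beta Z),\qquad\text{where }\log(2e\beta)=H(X(B))/|B|.$$

*Equality holds for every field generated along a fixed order by a linear predictor with innovations distributed as $\beta Z$.*

The theorem covers $|z|^q$ for $0<q\le1$, as well as $\log(1+|z|)$. For $\rho(z)=|z|^{1/2}$ and $\beta=1$, it replaces the entropy bound $\sqrt{2/e}$ by the sharp value $\sqrt\pi/2$.

*Proof:* We first show that a log-concave density $\nu$ on $\mathbb R$ satisfies

$$\int\rho(x-a)\nu(x)dx\ge E\rho\Big(\frac{e^{H(\nu)}}{2e}Z\Big)\qquad\text{for all }a.\tag{19}$$

The symmetric decreasing rearrangement $\nu^*$ has the same entropy as $\nu$, and $\int\rho\nu^*\le\int\rho(\cdot-a)\nu$. It is log-concave, because the length of $\{\log\nu>t\}$ is concave in $t$ wherever it is positive.

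Let $b=\int|x|\nu^*(x)dx$, and let $q_b$ be the density of $bZ$. The maximum-entropy property of $q_b$ gives $b\ge e^{H(\nu)}/(2e)$. It therefore suffices to show that $\int\rho(\nu^*-q_b)\ge0$.

We use the classical sign-change argument [9]. On $[0,\infty)$ the two densities have equal mass and equal first moment, and $\log(\nu^*/q_b)$ is concave. Unless they coincide, $\nu^*-q_b$ thus has the sign pattern $-,+,-$. Subtract from $r$ the affine function that agrees with it at the two crossing points. The integral is unchanged, and by concavity the integrand becomes nonnegative. This proves (19).

Marginals of log-concave densities are log-concave [10], so every $\nu_j$ is log-concave. The right side of (19) is convex in $H(\nu)$, and (2) gives $\sum_jEH(\nu_j)=H(X(B))$. Jensen's inequality now yields the lower bound.

A linearly generated field is the image of its innovations under a unit triangular matrix. In the Laplacian case it is therefore log-concave, with entropy $|B|\log(2e\beta)$. Its generating scandictor has loss $E\rho(\beta Z)$. □

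## 5 The Case of an Arbitrary Generating Predictor

In this section $\rho$ is continuous and satisfies the conditions of [1]. That is, it vanishes at zero, increases strictly away from zero on both sides, and has $\int e^{-s\rho}<\infty$ for all $s>0$.

**Theorem 9** *Let $W$ have a density with finite entropy, and suppose that $E\rho(W+a)<\infty$ for all $a$. Put*

$$u_-=\gamma_\rho^{-1}(H(W)),\qquad u_+=\inf_aE\rho(W-a).$$

*Let $|B_n|\to\infty$. The possible limits of $U(\rho,X(B_n))$, for fields generated by smooth predictors from independent copies of $W$, are exactly the points of $[u_-,u_+]$.*

The idea is to add to each block of innovations a low-loss codeword that describes the preceding block. A scandictor moving backwards then already knows the innovations, up to quantization, and pays only for the codeword. This adapts block Markov coding with backward decoding [11].

*Proof:* Every limit is at least $u_-$ by Section 2. It is at most $u_+$, as one sees by adding a constant to the generating predictor. We now construct finite arrays whose loss is arbitrarily close to $u_-$.

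Fix $u>u_-$. Truncating a maximum-entropy density whose mean loss lies in $(u_-,u)$ gives a bounded variable $V$ with $H(V)>H(W)$ and $E\rho(V)<u$. Let $[x]$ be $x$ rounded down to a multiple of $1/k$, and put $\rho^+(y)=\max_{0\le t\le1/k}\rho(y+t)$.

Rényi's theorem [12] states that $H([W])-\log k\to H(W)$ whenever $H(\lfloor W\rfloor)<\infty$. This condition holds here, because $E\rho(\lfloor W\rfloor)$ and $\sum_{i\in\mathbb Z}e^{-\rho(i)}$ are finite. The theorem applies to $V$ as well. We may therefore fix $k$ with

$$H([W])<H([V]),\qquad E\rho^+([V])<u.$$

By the asymptotic equipartition property [13], for large $b$ there are:

- a set $\mathcal T$ of size $e^{O(b)}$ that contains a block of $b$ quantized innovations with probability tending to one;
- an injection $T$ from $\mathcal T$ into the blocks of values of $[V]$ on which the average of $\rho^+$ is below $u$.

Extend $T$ by zero outside $\mathcal T$. From $r$ blocks of innovations, generate

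$$X^1=W^1,\qquad X^i=W^i+T(K^{i-1})\quad(2\le i\le r),\qquad\text{where }K^i=[W^i].$$

The past innovations can be recovered from the past of $X$, so this is an autoregression.

Append $\lambda b$ further sites, at which a binary codeword for $K^r$ is added to the innovations. The zero word is used if $K^r\notin\mathcal T$. The laws of $W$ and $W+1$ differ, so comparison with a suitable threshold gives a binary channel of positive capacity. By the channel coding theorem [13], some integer $\lambda$, independent of $b$ and $r$, makes the decoding error probability tend to zero.

The scandictor first visits the appended sites, predicting zero, and decodes $K^r$. It then visits blocks $r,r-1,\dots,2$. In block $i$ it predicts the corresponding coordinate of $K^i$ if that coordinate has absolute value at most $A$, and predicts zero otherwise. At the end of the block it finds $K^{i-1}$ from

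$$T(K^{i-1})=[X^i]-K^i.$$

It predicts zero in block 1, and also after any failed inversion.

Let $a_0$ bound all the added offsets, independently of $b$ and $r$. Put $\rho_A(w)=\max_{|a|\le a_0+A}\rho(w+a)$. The loss at each site is at most $\rho_A$ of its innovation, which is integrable. For fixed $r$, the probability that some $K^i$ lies outside $\mathcal T$ or is decoded wrongly tends to zero as $b\to\infty$. This event therefore contributes $o(1)$ per site.

Outside this event, a prediction by a coordinate of $K^i$ costs at most $\rho^+$ of the added offset. Hence the expected loss per site is at most

$$u+E\big[\rho_0(W)\mathbf 1\{|[W]|>A\}\big]+\frac{\lambda+1}{r+\lambda}E\rho_0(W)+o(1).$$

Taking $A$, then $r$, then $b$ large makes this arbitrarily close to $u$.

The generating predictor depends on the past only through finitely many comparisons of coordinates with thresholds. Convolve it with a smooth kernel of small support. The generated array changes only if some coordinate of the original array is close to a threshold, which has arbitrarily small probability. The offsets remain bounded by $a_0$. By the same domination, a smooth generating predictor gives essentially the same loss.

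Finally, fix $\tau\in[0,1]$. Fill a fraction $\tau+o(1)$ of $B_n$ with independent copies of these arrays, letting their loss tend to $u_-$ slowly enough that their size is $o(|B_n|)$. Fill the remaining sites with independent copies of $W$. Scanning the two parts separately gives loss $\tau u_-+(1-\tau)u_+ +o(1)$.

No scandictor does better. Indeed, once the values on either part are fixed, it acts as a scandictor on the other part, and the two parts are independent. □

## 6 Future Directions

1. Theorem 1 does not give the largest coupling strength at which the generating scan remains optimal. Nor does it decide exact optimality when some price $c(f)$ is zero.

2. In case (b) of Corollary 3, the scandictability is determined only up to $o(\varepsilon^2)$. We do not know whether a raster scan is then exactly optimal.

3. For additive couplings, Corollary 2 shows that data dependence gains nothing at order $\varepsilon^2$. The proof does not extend directly to predictors with interactions between parents, or to unbounded couplings.

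## Appendix

### A Proof of Lemma 4

*Part (a).* On $[x-1,x+1]$, the Lipschitz constants of $\ell$ and $\rho$ are at most $\Gamma(x)$ and $\rho(x-2)+\rho(x+2)$, respectively. Both bounds belong to $L^4(p)$. The first expansion follows by dominated convergence.

Similarly, using the dominating function $\Gamma e^{|a|\Gamma}$,

$$p(\cdot+a)/p=1-a\psi+o(a)\quad\text{in }L^2(p).$$

Integrating gives $E\psi(W)=0$. Taking the inner product with $\phi'$ gives

$$E\phi'(W-a)=-a\langle\phi',\psi\rangle+o(a).$$

Integration in $a$ yields the second expansion.

Since $\rho$ is convex and not affine, $d\rho'$ is a nonzero positive measure. By Fatou's lemma,

$$\kappa=\lim_{a\downarrow0}\int\frac{\Pr\{y\le W<y+a\}}a\,d\rho'(y)\ge\int p\,d\rho'>0.$$

*Part (b).* By part (a), as $s\to0$, uniformly for $|a|\le Cs$,

$$\int[\phi(x-a)-\phi(x)]\nu(x)dx=\tfrac12\langle\phi',\psi\rangle a^2-a\langle h,\phi'\rangle+o(s^2).\tag{A.1}$$

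The inequality $(1+y)\log(1+y)\ge y+y^2/2-y^3/6$, valid for $y\ge-1$, gives $D(\nu\|p)\ge\|h\|^2/2-s^3/6$. Adding (A.1) with $\phi=\ell$ and $a=m$ gives

$$D\ge\tfrac12\|h-m\psi\|^2-o(s^2).$$

For $\phi=\rho$, the left side of (A.1) is convex in $a$ and vanishes at zero. For small $s>0$ it is positive at $a=\pm4\|\rho'\|s/\kappa$. Its minimum is therefore attained between these points, and equals $-\langle h,\rho'\rangle^2/(2\kappa)+o(s^2)$. Hence

$$G=\tfrac12\kappa m^2-m\langle h,\rho'\rangle+\frac{\langle h,\rho'\rangle^2}{2\kappa}+o(s^2)=\frac{\langle h-m\psi,\rho'\rangle^2}{2\kappa}+o(s^2).$$

This proves (b) when $s$ is below a threshold depending on $\zeta$. Above that threshold, (b) follows, by enlarging $C_\zeta$, from

$$D\ge0,\qquad0\le G\le\int\rho(x-m)\nu(x)dx\le C(1+s),\qquad\|h-m\psi\|\le Cs.$$

*Part (c).* The last display also settles the case $s>s_0$. For small $s$, let $a=O(s)$ be the minimizer found above. Put $v=a-m$, $p_m=p(\cdot-m)$ and $Z(x)=\rho(x-m)-\rho(x-a)$. By part (a) and the Lipschitz bound on $\rho$,

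$$\int Zp_m\le-\frac\kappa4v^2,\qquad\int Z^2(\nu+p_m)\le Cv^2.$$

Since $\int(\sqrt\nu-\sqrt{p_m})^2\le D$, the Cauchy–Schwarz inequality gives $\int Z(\nu-p_m)\le C|v|\sqrt D$. Therefore

$$G=\int Z\nu\le C|v|\sqrt D-\frac\kappa4v^2\le\frac{C^2}\kappa D.\qquad\square$$

### B Proof of Lemma 5

The joint density of the field is $\prod_kp(x_k-M_k)$. Hence the conditional density relative to $p^\Lambda$ is proportional to $e^T$, where

$$T=\sum_{k\in\Lambda\cup\partial\Lambda}[\ell(x_k)-\ell(x_k-M_k)].$$

Put $T_0=T-\int T\,dp^\Lambda$, and let

$$\Sigma=\sum_{k\in\Lambda\cup\partial\Lambda}\Gamma(x_k),\qquad\Sigma_0=1+\sum_{k\in\partial\Lambda}\Gamma(X_k)\le\Sigma.$$

Since $|M_k|\le2\Delta\varepsilon$, both $|T_0|$ and $|S_\Lambda|$ are at most $C\varepsilon\Sigma$. The inequality $0\le e^y-1-y\le y^2e^{|y|}$ and Assumption A give

$$1\le\int e^{T_0}dp^\Lambda\le1+C\varepsilon^2\Sigma_0^2e^{C\varepsilon\Sigma_0}.$$

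It follows that

$$\Big|\frac{e^{T_0}}{\int e^{T_0}dp^\Lambda}-1-T_0\Big|\le C\varepsilon^2\Sigma^2e^{C\varepsilon\Sigma}.$$

Now $|\partial\Lambda|\le\Delta(\Delta+1)$, so $\Sigma_0\le1+C\log\Theta_\Lambda$. For small $\varepsilon$, the $L^4$ norm of the right side is therefore at most $C\varepsilon^2\Theta_\Lambda^{1/4}$. For the same reason, $\|T_0\|_4+\|S_\Lambda\|_4\le C\varepsilon\Theta_\Lambda^{1/4}$. This proves the first bound.

Finally, $|T-S|\le\varepsilon\sum_{k\in\Lambda\cup\partial\Lambda}\omega(x_k)$. Centering at most doubles the $L^4$ norm, so

$$\|T_0-S_\Lambda\|_4\le2\varepsilon\Big(|\Lambda|\,\|\omega\|_4+\sum_{k\in\partial\Lambda}\omega(X_k)\Big).$$

Since $\|\omega\|_4=o(1)$, the second bound follows. □
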